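\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{crl}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{fct}{Fact}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\E}{\mathbf E}
\newcommand{\ball}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\rra}{\rightrightarrows}

\title{Constructive measurable selectors without representability, and their extraction in $\R^m$ by polynomially many distance tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

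\begin{abstract}
Osinenko and Streif extracted measurable selectors constructively from representable set-valued maps, by a mesh search that is exponential in the dimension. We remove representability. In Bishop's constructive analysis, a map from a probability space into a locally compact metric space has a dense sequence of almost everywhere selectors whenever its values are closed and located and its distance functions are measurable. For complete separable targets we add a tightness condition. Over the unit interval, the selector theorem without this condition is equivalent to a covering principle that has no constructive proof.

Suppose that the target is $\R^m$ with any norm, and that each value is within distance one of the origin. Once a seed has been fixed for the map, a selector can be evaluated to accuracy $\eps$, outside a set of measure $\eta$, by $O(m^3\log(m/\eps)+m^2\log(1/\eta))$ yes/no distance tests. For the Euclidean norm, $O(m\log(m/\eps)+\log(1/\eta))$ tests suffice. This is optimal when $\eta=1/2$ and $\eps\le 1/(4m)$.
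\end{abstract}

\noindent\textbf{Keywords:} constructive analysis, measurable selector, random walk, query complexity

\section{Introduction}\label{sec:intro}

Differential inclusions and constrained control problems prescribe a set of admissible values at each point. To obtain a trajectory or a control law, one has to choose among these values measurably \cite{AC,CV}. The standard tool is the following theorem, in which $|y-A|$ is the distance from a point to a set and SVF stands for set-valued function.

\begin{thm}[Kuratowski and Ryll-Nardzewski \cite{KRN}]\label{thm:class}
Let $\X$ be a measurable space and $\Y$ a complete separable metric space. Let $F:\X\rra\Y$ have non-empty closed values, and let $x\mapsto|y-F(x)|$ be measurable for every $y\in\Y$. Then $F$ has a measurable selector.
\end{thm}

Osinenko and Streif asked how much of this survives in Bishop's constructive analysis. Their main result \cite[Theorem~2]{OS} gives a selector for every \emph{representable} SVF $\R\rra[0,1]$, and they outline an extension to higher dimensions under further assumptions. Representability requires the sets $\{x:|y-F(x)|\le\delta\}$ to be countable unions of intervals and points, with a condition on the endpoints. This excludes some very simple maps.

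\begin{exm}\label{exm:cantor}
Let $K$ be the Cantor set and $F(x)=\{\min(1,\frac12+|x-K|)\}$. This SVF is single-valued and Lipschitz. It is not representable, since $\{x:|0-F(x)|\le\frac12\}=K$.
\end{exm}

Cost is a second difficulty. The algorithm of \cite{OS} runs through a mesh of the target, which on $[0,1]^m$ has about $(2/\eps)^m$ points. Searching only near the previous iterate is still exponential in $m$.

We improve both the hypothesis and the cost. The values of $F$ are closed and located, as in \cite{OS}, the domain is a probability space, and selection is meant almost everywhere.
\begin{enumerate}
\item For locally compact targets, the measurability hypothesis of Theorem~\ref{thm:class} is constructively sufficient. For complete separable targets, this hypothesis together with a tightness condition characterizes the existence of almost nearest selectors (Theorem~\ref{thm:exist}).
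\item Over $[0,1]$, the selector theorem for all complete separable targets, without tightness, is equivalent to a covering principle that is constructively unprovable (Proposition~\ref{prp:cover}).
\item In every $m$-dimensional normed space, if $|0-F(x)|\le1$, a selector can be evaluated outside a small set by a number of tests ``$|y-F(x)|<s$'' that is polynomial in $m$ and $\log(1/\eps)$ (Theorem~\ref{thm:fast}). No convexity or connectedness is assumed. The algorithm uses a seed, chosen once for $F$. In the maximum norm, a deterministic rule that works for all $F$ needs $2^m-1$ queries (Proposition~\ref{prp:lower}).
\end{enumerate}

The closest later work is by Osinenko. In \cite{O21}, approximate selectors are found for piecewise continuous unions of intervals, and exact ones under a representability assumption. The paper \cite{O26} treats block-full, marginalized and Hausdorff--Lipschitz convex values within a Euclidean calculus of representable sets. Computable analysis, which uses classical logic, has effective Borel selection theorems \cite{Brattka} and a theory of choosing a point from a single closed set \cite{BPS}. Our existence proof keeps the successive approximation scheme of \cite{KRN,OS}, with thresholds supplied by the Bishop--Cheng theory of level sets \cite{BB}.

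The main work lies in item~3. The algorithm combines the ball walk \cite{LS} with a moving scale, as in simulated tempering \cite{MP}. Polynomial bounds are known for star-convex minimization \cite{LV} and for non-convex sampling under isoperimetry and volume growth \cite{VW}. Neighborhoods of a closed set may be disconnected, so our walk need not mix. We prove instead that it escapes to small scales; compare the hitting time analysis in \cite{ZLC}. The proof contracts Voronoi cells, an idea familiar from Kneser's inequality for parallel volumes \cite{Kneser}. The passage from a spectral bound to linear escape is standard for walks on graphs \cite{Woess}. The faster Euclidean walk adapts a familiar random search step, see \cite{GLD}.

Section~\ref{sec:prelim} collects the background. Section~\ref{sec:tools} introduces tight SVFs and the walks. The selector theorems and the algorithm are in Section~\ref{sec:result}. Section~\ref{sec:appl} applies them to differential inclusions, and Section~\ref{sec:cost} gives lower bounds.

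\section{Preliminaries}\label{sec:prelim}

We work in Bishop's constructive analysis, with dependent choice. Throughout, $(\X,\mu)$ is a probability space in the sense of \cite[Chapter~6]{BB} and \cite{Chan}. On $\R$ we use the density $2^{-|k|}/3$ on $[k,k+1]$, $k\in\Z$. ``Almost everywhere'' (a.e.) means on a full set.

The target $\Y$ is a complete separable metric space with distance $|y-z|$ and closed balls $\ball(y,r)$. Following Bishop, we call $\Y$ \emph{locally compact} if each bounded set lies in a compact one. An inhabited set $A$ is \emph{located} if $|y-A|$ exists for every $y$. Every SVF is defined on a full set and has closed located values. A \emph{selector} of $F$ is a function $f$ with $f(x)\in F(x)$ a.e.

\begin{dfn}[Measurability]
A function $f$ from a full subset of $\X$ to $\Y$ is \emph{measurable} if, for every $\eps>0$, it is within $\eps$ of a simple function outside a measurable set of measure less than $\eps$. It is \emph{elementary} if it is constant on each of a sequence of disjoint measurable sets whose measures sum to $1$. An SVF $F$ is \emph{weakly measurable} if $x\mapsto|y-F(x)|$ is measurable for every $y\in\Y$.
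\end{dfn}

Elementary functions are measurable, and so are a.e.\ uniform limits of measurable functions. Conversely, a measurable $f$ is a.e.\ within any $\eps$ of an elementary function. Indeed, take simple functions $g_n$ within $\eps$ of $f$ outside sets $E_n$ with $\mu(E_n)<2^{-n}$, and use $g_n$ on $(E_1\cap\dots\cap E_{n-1})\setminus E_n$.

Besides product measures, Fubini's theorem and affine changes of variables, we use these standard results from \cite[Chapters~4 and~6]{BB} and \cite{Chan}.

\begin{fct}\label{fct:full}
Countable intersections of full sets are full. Membership in a measurable set is decidable on a full set. A set of positive measure contains a point of any given full set. If $\phi_n\ge0$ are integrable and $\sum_n\int\phi_n$ converges, then $\sum_n\phi_n$ converges a.e.\ and can be integrated termwise.
\end{fct}

\begin{fct}[Regular values]\label{fct:reg}
Call $s$ \emph{regular} for a measurable real function $\phi$ if $\{\phi<s\}$ and $\{\phi>s\}$ are measurable and their union is full. Given a sequence of measurable functions, every interval of positive length contains a number that is regular for all of them.
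\end{fct}

\begin{fct}\label{fct:lusin}
For Lebesgue measure on $[0,1]$, every measurable real function is a limit in measure of uniformly continuous ones. Every set of positive measure contains compact measurable subsets of arbitrarily close measure.
\end{fct}

\begin{fct}[Bishop's lemma]\label{fct:bishop}
If $K$ is complete and located, then for every $x$ there is $x'\in K$ such that $|x-x'|>0$ implies $|x-K|>0$.
\end{fct}

The letter $C$ denotes absolute constants.

\section{Tight SVFs and walks near a located set}\label{sec:tools}

\subsection{Tightness}

For $y,p\in\Y$ put
\[
e_{y,p}(x):=\max\bigl\{|p-F(x)|,\ |p-y|-|y-F(x)|\bigr\}.
\]
This is small when $p$ is close to an almost nearest point of $F(x)$ to $y$.

\begin{dfn}[Tight SVF]\label{dfn:tight}
A weakly measurable SVF is \emph{tight} if, for all $y\in\Y$ and $\eps>0$, there are $p_1,\dots,p_N\in\Y$ such that $\min_i e_{y,p_i}<\eps$ outside a set of measure less than $\eps$.
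\end{dfn}

\begin{prp}\label{prp:lc}
If $\Y$ is locally compact, every weakly measurable SVF is tight.
\end{prp}
\begin{proof}
Let $\eps<1$. By measurability, there is $R$ such that $|y-F(x)|\le R$ outside a set of measure less than $\eps$. Choose $p_1,\dots,p_N$ so that each point of $\ball(y,R+1)$ is within $\eps/3$ of one of them. For $x$ outside the exceptional set, take $z\in F(x)$ with $|z-y|<|y-F(x)|+\eps/3$, and then $p_i$ within $\eps/3$ of $z$. This gives $e_{y,p_i}(x)<\eps$.
\end{proof}

From the definition of a representable SVF $\R\rra[0,1]$ in \cite{OS} we need only the following. For $y\in[0,1]$ and rational $\delta>0$, the set $C_y^\delta=\{x:|y-F(x)|\le\delta\}$ is a countable union of open intervals and points. Moreover, for each $\eps>0$ there are $\rho>0$ and a countable union $M$ of open intervals, of total length at most $\eps$, that contains all points within $\rho$ of the endpoints of these constituents.

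\begin{prp}\label{prp:repr}
Every representable SVF $\R\rra[0,1]$ is weakly measurable.
\end{prp}
\begin{proof}
It suffices to work on a unit interval with Lebesgue measure. Fix $y$, $n$ and $\eps$. By merging finitely many witnesses, choose $M$ and $\rho$ as above that serve all $C_y^{k/n}$, $1\le k\le n+1$. Cut the interval into equal cells shorter than $\rho/2$. For each cell $Q$, either $\mu(Q\cap M)>\mu(Q)/2$ or $\mu(Q\cap M)<\mu(Q)$. The cells assigned to the first case have total measure at most $2\eps$.

Any other cell contains a point outside $M$, so it is at distance at least $\rho/2$ from every endpoint. Hence it lies in each $C_y^{k/n}$ that it meets. For $x,x'$ in such a cell, choose $k$ with $|y-F(x)|<k/n<|y-F(x)|+2/n$. Then $|y-F(x')|\le k/n$. Thus $|y-F(\cdot)|$ is within $2/n$ of a step function outside a set of measure at most $2\eps$.
\end{proof}

\subsection{Two walks}

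In this subsection $\Y=\R^m$ carries an arbitrary norm $|\cdot|$. Lebesgue measure is normalized so that $\ball:=\ball(0,1)$ has volume $1$. For $j\in\Z$ define the rational numbers
\[
q:=1-\frac1{16m},\qquad \delta_j:=\frac{q^{\max(j,0)}}{8m},\qquad r_j:=\sum_{i\ge j}\delta_i .
\]
The $\delta_j$ are non-increasing, and
\begin{equation}\label{eqn:radii}
r_j-r_{j+1}=\delta_j,\qquad r_{j+1}\ge q\,r_j,\qquad r_j=2q^j\ \text{ for }j\ge0 .
\end{equation}

Fix a located set $A$ with $|0-A|\le1$. Let $U_j$, $j\in\Z$, be Lebesgue measurable sets, with membership decidable at rational points, such that
\begin{equation}\label{eqn:adm}
\{y:|y-A|\le r_j\}\subseteq U_j\subseteq\{y:|y-A|<r_{j-1}\}.
\end{equation}
Then $U_{j+1}\subseteq U_j$ and $\ball\subseteq U_0$. Both walks below move in $S:=\{(y,j):y\in U_j\}$ and make at most one membership test per step. The state at time $t$ is $(y_t,j_t)$, and all random draws are independent.

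\begin{dfn}[Ball walk]\label{dfn:ball}
Start with $y_0$ uniform in $\ball$ and $j_0=0$. From $(y,j)$:
\begin{itemize}
\item with probability $1/5$, draw $u$ uniformly in $\ball$ and move to $(y+\delta_ju,j)$ if this state is in $S$;
\item with probability $1/5$, move to $(y,j+1)$ if this state is in $S$;
\item with probability $1/40$, move to $(y,j-1)$.
\end{itemize}
In all other cases, stay. For this walk put $\gamma:=10^{-8}m^{-2}$.
\end{dfn}

\begin{dfn}[Sign walk]\label{dfn:sign}
Let the norm be Euclidean. Start at $(0,0)$. From $(y,j)$, draw $u$ uniformly in $\{-1,1\}^m$ and move to $(y+\frac{r_{j-1}}{2m}u,\,j+1)$ if this state is in $S$. Otherwise stay. For this walk put $\gamma:=1/40$.
\end{dfn}

Let $\pi$ be the measure on $S$ that equals $8^j$ times Lebesgue measure on level $j$. Let $\mathcal H$ consist of the bounded measurable functions on $S$ that vanish when $|y|+|j|$ is large. For $\phi\in\mathcal H$ write $\phi_j=\phi(\cdot,j)$, extended by zero off $U_j$. With $\|\cdot\|$ the norm of $L^2(\R^m)$, we have $\|\phi\|_\pi^2=\sum_j8^j\|\phi_j\|^2$. The next lemma is the key estimate. Its constant depends neither on $A$ nor on the norm.

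\begin{lem}[Spectral bound]\label{lem:gap}
The transition operator $P$ of the ball walk is symmetric on $\mathcal H\subseteq L^2(\pi)$, and $\|P\phi\|_\pi\le e^{-8\gamma}\|\phi\|_\pi$ for all $\phi\in\mathcal H$.
\end{lem}
\begin{proof}
Steps are bounded, so $P$ maps $\mathcal H$ into itself. Moves within a level have a symmetric density. Moves between levels balance because $8^j/5=8^{j+1}/40$. Hence $P$ is symmetric. For $\phi\in\mathcal H$ define non-negative functions $h,v\in\mathcal H$ by
\begin{align*}
h_k(p)^2&:=\delta_k^{-m}\int_{U_k\cap\ball(p,\delta_k)}(\phi_k(p)-\phi_k(w))^2\,dw &&(p\in U_k),\\
v_k(p)&:=|\phi_{k+1}(p)-\phi_k(p)| &&(p\in U_{k+1}),
\end{align*}
and zero elsewhere. By symmetry,
\begin{equation}\label{eqn:dir}
\langle\phi,\phi-P\phi\rangle_\pi=\tfrac1{10}\|h\|_\pi^2+\tfrac15\|v\|_\pi^2 .
\end{equation}

\emph{Step 1: a contraction towards $A$.} Choose $L\in\N$ and a ball $D$ such that $\phi_j=0$ for $|j|>L$ and every $\phi_j$ vanishes off $D$. Put $\theta=\delta_L/2$. Taking almost nearest points of $A$ to a fine net of $D$, we find $z_1,\dots,z_N\in A$ with
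\[
\min_i|y-z_i|<|y-A|+\theta\qquad(y\in D).
\]
By Fact~\ref{fct:reg}, choose $a_1,\dots,a_N\in(0,\theta)$ successively so that $a_k$ is regular on $D$ for the functions $|y-z_i|+a_i-|y-z_k|$, $i<k$. The cells
\[
V_i:=\{y\in\R^m:\ |y-z_i|+a_i<|y-z_k|+a_k\ \text{ for all }k\ne i\}
\]
are disjoint. The sets $V_i\cap D$ are measurable and cover almost all of $D$, and
\begin{equation}\label{eqn:near}
|y-z_i|<|y-A|+2\theta\qquad(y\in V_i\cap D).
\end{equation}
For $0<\lambda\le1$ and $y\in V_i\cap D$ put $T_\lambda y:=z_i+\lambda(y-z_i)$. Passing from $y$ to $T_\lambda y$ lowers the distance to $z_i$ by exactly $|y-T_\lambda y|$, and the distance to any $z_k$ by at most that amount. So $T_\lambda y\in V_i$. Thus $T_\lambda$ is a homothety on each piece, and the images of the pieces are disjoint. Since $(1-\frac1{2m})^m\ge\frac12$, every square integrable $\psi$ satisfies
\begin{equation}\label{eqn:jac}
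\int_D\psi(T_\lambda y)^2\,dy\le\lambda^{-m}\|\psi\|^2\le2\|\psi\|^2
\qquad\Bigl(1-\frac1{2m}\le\lambda\le1\Bigr).
\end{equation}
Also, the preimage of a full set under $T_\lambda$ is full in $D$.

\emph{Step 2: a path from level $j$ to level $j+1$.} Fix $|j|\le L$ and put $k=j-3$. By \eqref{eqn:radii}, the number $\lambda_*:=r_{j+1}/r_{j-2}$ is at least $q^3\ge1-\frac1{2m}$. Let $1=\lambda_0>\dots>\lambda_{6m}=\lambda_*$ be equally spaced. For $y\in U_j\cap V_i\cap D$ put $p_l=T_{\lambda_l}y$. By \eqref{eqn:adm} and \eqref{eqn:near},
\[
|y-z_i|<r_{j-1}+\delta_{j-2}=r_{j-2}.
\]
Therefore $|p_{6m}-A|\le r_{j+1}$ and $|p_l-A|\le r_{j-2}=r_k-\delta_k$. It follows that
\[
p_{6m}\in U_{j+1},\qquad \ball(p_l,\delta_k)\subseteq U_k,\qquad
|p_l-p_{l+1}|\le\frac{r_{j-2}-r_{j+1}}{6m}\le\frac{\delta_k}{2m}.
\]
The ball $\ball(p_l,(1-\frac1{2m})\delta_k)$ has volume at least $\delta_k^m/2$. It lies in both $\ball(p_l,\delta_k)$ and $\ball(p_{l+1},\delta_k)$. The triangle inequality in $L^2$ of this ball gives, for a.e.\ $y$,
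\[
|\phi_k(p_l)-\phi_k(p_{l+1})|\le\sqrt2\,\bigl(h_k(p_l)+h_k(p_{l+1})\bigr).
\]
Go from $(y,j)$ to $(y,k)$, then along the points $p_l$, and then to $(p_{6m},j+1)$. Adding the increments, we get
\[
|\phi_j(y)|\le|\phi_{j+1}(p_{6m})|
+\sqrt2\sum_{l=0}^{6m-1}\bigl(h_k(p_l)+h_k(p_{l+1})\bigr)
+\sum_{n=0}^3\bigl(v_{j-n}(y)+v_{j-n}(p_{6m})\bigr).
\]
Take $L^2$ norms over $U_j\cap D$ and apply \eqref{eqn:jac}:
\begin{equation}\label{eqn:level}
\|\phi_j\|\le\sqrt2\,\|\phi_{j+1}\|+24m\|h_{j-3}\|+(1+\sqrt2)\sum_{n=0}^3\|v_{j-n}\| .
\end{equation}
For $|j|>L$ this holds trivially.

\emph{Step 3: summation over levels.} Multiply \eqref{eqn:level} by $8^{j/2}$ and take the $\ell^2$ norm in $j$. We have $24\cdot8^{3/2}<544$ and $(1+\sqrt2)\sum_{n=0}^38^{n/2}<84$, so
\[
\|\phi\|_\pi\le\tfrac12\|\phi\|_\pi+544m\|h\|_\pi+84\|v\|_\pi .
\]
By the Cauchy--Schwarz inequality and \eqref{eqn:dir},
\[
\|\phi\|_\pi^2\le(10\cdot1088^2m^2+5\cdot168^2)\langle\phi,\phi-P\phi\rangle_\pi
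\le\frac1{8\gamma}\langle\phi,\phi-P\phi\rangle_\pi .
\]
The three moves are proposed with total probability $17/40<1/2$. So $2P-I$ is also a symmetric Markov operator, hence an $L^2$ contraction. Therefore
\[
0\le\langle\phi,P\phi\rangle_\pi\le(1-8\gamma)\|\phi\|_\pi^2\qquad(\phi\in\mathcal H).
\]
Apply the Cauchy--Schwarz inequality for the form $\langle\cdot,P\,\cdot\rangle_\pi$ to $\phi$ and $P\phi$. This yields $\|P\phi\|_\pi^2\le(1-8\gamma)\|\phi\|_\pi\|P\phi\|_\pi$, and the claim follows.
\end{proof}

\begin{lem}[Linear escape]\label{lem:escape}
For either walk, with its own $\gamma$,
\[
\Pr(j_t\le\gamma t)\le e^{-\gamma t}\qquad(t\ge t_0).
\]
Here $t_0=Cm^3\log(2m)$ for the ball walk and $t_0=0$ for the sign walk.
\end{lem}
\begin{proof}
The initial density of the ball walk with respect to $\pi$ is the indicator $\chi$ of $\ball\times\{0\}$, and $\|\chi\|_\pi=1$. By symmetry, the density at time $t$ is $P^t\chi$. Since $|y_t|\le1+t$, the event in question places the walk in
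\[
W:=\{(y,j)\in S:\ |y|\le1+t,\ -t\le j\le\gamma t\},
\]
and $\pi(W)\le\frac87(1+t)^m8^{\gamma t}$. By Lemma~\ref{lem:gap}, its probability is at most
\[
\|P^t\chi\|_\pi\,\pi(W)^{1/2}\le2(1+t)^{m/2}e^{-6\gamma t}.
\]
This is at most $e^{-\gamma t}$ for $t\ge Cm^3\log(2m)$.

Let the sign walk be at $(y,j)$; note that $y$ is rational. Put $r=r_{j-1}$, and choose $z\in A$ such that $w=z-y$ has $|w|<r$. We have $\E\langle u,w\rangle^2=|w|^2$ and $\E\langle u,w\rangle^4\le3|w|^4$. By the Paley--Zygmund inequality and symmetry, at least a fraction $3/32$ of the sign vectors satisfy $\langle u,w\rangle\ge|w|/2$. For these,
\[
\Bigl|y+\frac r{2m}u-z\Bigr|^2\le|w|^2-\frac{r|w|}{2m}+\frac{r^2}{4m}
\le\Bigl(1-\frac1{4m}\Bigr)r^2\le q^4r^2\le r_{j+1}^2 .
\]
The second inequality uses convexity in $|w|\in[0,r]$. So the move is accepted with probability at least $3/32$. This conclusion is a decidable inequality for the number of accepted sign vectors. The finitely many comparisons of reals used to derive it are therefore constructively permissible.

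It follows that $\E\,2^{-j_t}\le(1-3/64)^t$. Markov's inequality gives
\[
\Pr(j_t\le t/40)\le2^{t/40}e^{-3t/64}\le e^{-t/40}.\qedhere
\]
\end{proof}

\section{Selector theorems without representability}\label{sec:result}

\subsection{Existence}

\begin{thm}\label{thm:exist}
Let $\X$ be a probability space, $\Y$ a complete separable metric space, and $F:\X\rra\Y$ an SVF with closed located values. The following are constructively equivalent.
\begin{enumerate}
\item[(a)] $F$ is weakly measurable and tight.
\item[(b)] For every measurable $g:\X\to\Y$ and $\eps>0$ there is a measurable selector $f$ with
\[
|g(x)-f(x)|\le|g(x)-F(x)|+\eps\quad\text{a.e.}
\]
\item[(c)] There are measurable selectors $f_1,f_2,\dots$ and a full set $X_0$ such that, for all $y\in\Y$ and $\eps>0$, some $f_k$ satisfies $|y-f_k(x)|\le|y-F(x)|+\eps$ on $X_0$.
\end{enumerate}
In (c), the sequence $\{f_k(x)\}_k$ is dense in $F(x)$ a.e. If $\Y$ is locally compact, the three conditions are equivalent to weak measurability alone.
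\end{thm}
\begin{proof}
Assume (a). We claim that, for every elementary $g$ and $\alpha>0$, there is an elementary $g'$ with
\begin{equation}\label{eqn:step}
|g'(x)-F(x)|<\alpha,\qquad|g'(x)-g(x)|<|g(x)-F(x)|+\alpha\quad\text{a.e.}
\end{equation}
First let $g\equiv y$. Concatenate into a sequence $\{p_i\}_i$ the finite lists that Definition~\ref{dfn:tight} gives for the accuracies $2^{-n}\alpha$, $n\ge1$. Choose $s\in(\alpha/2,\alpha)$ regular for all $e_{y,p_i}$, and put $G_i=\{e_{y,p_i}<s\}$. Then $\mu(G_1\cup\dots\cup G_n)\to1$. So the sets $Q_i=G_i\setminus\bigcup_{k<i}G_k$ are disjoint and measurable, and their measures sum to $1$. Put $g'=p_i$ on $Q_i$. For a general elementary $g$, do this for each of its values and restrict to the corresponding piece. The measures of the resulting pieces again sum to $1$. This proves the claim.

Now let $g$ be measurable and put $\alpha_n=2^{-n}\eps/4$. Take an elementary $g_0$ within $\eps/4$ of $g$ a.e. For $n\ge1$, obtain $g_n$ from $g_{n-1}$ by \eqref{eqn:step} with $\alpha=\alpha_n$. On one full set,
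\[
|g_1-g_0|<|g_0-F|+\alpha_1,\qquad|g_n-F|<\alpha_n,\qquad|g_{n+1}-g_n|<\alpha_n+\alpha_{n+1}\quad(n\ge1).
\]
There the $g_n$ converge uniformly to a measurable $f$. Since $|f(x)-F(x)|=0$ and $F(x)$ is closed, $f(x)\in F(x)$. Moreover,
\[
|g-f|\le\frac\eps4+|g_0-F|+2\sum_{n\ge1}\alpha_n\le|g-F|+\eps .
\]
This is (b).

To get (c) from (b), take for $g$ the constants from a dense sequence in $\Y$, with $\eps=1/n$, $n\ge1$, and intersect the full sets.

Assume (c). Then $|y-F(\cdot)|$ is an a.e.\ uniform limit of measurable functions $|y-f_k(\cdot)|$, so $F$ is weakly measurable. Given $y$ and $\eps$, take $f_k$ for the accuracy $\eps/3$. Take a simple function within $\eps/3$ of $f_k$ outside a set of measure less than $\eps$. Its values serve as $p_1,\dots,p_N$ in Definition~\ref{dfn:tight}, so (a) holds.

Density follows by taking $y\in F(x)$ in (c). The last assertion is Proposition~\ref{prp:lc}.
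\end{proof}

Condition (c) is a uniform form of the Castaing representation \cite{CV}. Combining the theorem with Proposition~\ref{prp:repr} recovers the result of Osinenko and Streif, with a stronger conclusion.

\begin{crl}
Every representable SVF $\R\rra[0,1]$ satisfies (b) and (c).
\end{crl}

The appendix checks that these selectors are also measurable in the sense used in \cite{OS}. By Example~\ref{exm:cantor}, our hypothesis is strictly weaker than theirs.

To see whether tightness can be dropped, consider the following principle for Lebesgue measure on $[0,1]$.
\begin{quote}
(V) If a sequence of rational open intervals $I_k$ covers $[0,1]$, then the measure of $[0,1]\cap(I_1\cup\dots\cup I_N)$ tends to $1$.
\end{quote}
It is a covering form of weak weak K\"onig's lemma, see \cite{BGS,DH}. It follows from the Heine--Borel theorem. It fails in recursive mathematics, where $[0,1]$ has covers all of whose finite subfamilies have total length below $1/2$ \cite[Chapter~3]{BR}. Hence Bishop's analysis neither proves nor refutes it.

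\begin{prp}\label{prp:cover}
For $\X=[0,1]$ with Lebesgue measure, the following are constructively equivalent:
\begin{enumerate}
\item[(i)] the principle (V);
\item[(ii)] every weakly measurable SVF into a complete separable metric space has a measurable selector;
\item[(iii)] the same statement for the target $\ell^2$.
\end{enumerate}
\end{prp}
\begin{proof}
Assume (V). By Theorem~\ref{thm:exist}, it suffices to show that a weakly measurable $F$ is tight. Fix $y$ and $0<\eps<1$. Let $\{p_i\}_{i\ge1}$ be dense in $\Y$ and put $\phi_i=e_{y,p_i}$. Each $x$ in the domain of $F$ has $\phi_i(x)<\eps/4$ for some $i$. By Fact~\ref{fct:lusin}, choose uniformly continuous $\psi_i$ within $\eps/4$ of $\phi_i$ outside sets of measure less than $2^{-i-2}\eps$. Then choose a compact measurable $K$ in the domain of $F$, outside all these sets, with $\mu(K)>1-\eps/2$.

The open sets $O_i=\{\psi_i<\eps/2\}$ cover $K$. Together with $O_0=\{x:|x-K|>0\}$, they cover $[0,1]$. Indeed, given $x$, take $x'\in K$ from Fact~\ref{fct:bishop}. Some $O_i$ contains all points within some $\rho>0$ of $x'$. Either $|x-x'|<\rho$ and $x\in O_i$, or $|x-x'|>0$ and $x\in O_0$.

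Each $O_i$ is the positivity set of a uniformly continuous function, hence the trace on $[0,1]$ of a countable union of rational open intervals. By (V), finitely many of these intervals, belonging to $O_0,\dots,O_N$, cover a set $W\subseteq[0,1]$ of measure above $1-\eps/2$. On $W\cap K$ we have $\min_{1\le i\le N}\phi_i<\eps$, and $\mu(W\cap K)>1-\eps$. This proves (ii), which contains (iii).

Assume (iii), and let $\{I_k\}_k$ be a cover as in (V). On the full set of points apart from every rational, there is a least index $k(x)$ with $x\in I_{k(x)}$. Put $F(x)=\{\mathbf e_{k(x)}\}$, where $\{\mathbf e_k\}_k$ is the standard basis of $\ell^2$. Then
\[
|y-F(x)|^2=|y|^2+1-2y_{k(x)} .
\]
As $y_k\to0$, this is a uniform limit of step functions. So $F$ is weakly measurable, and by (iii) the map $x\mapsto\mathbf e_{k(x)}$ is measurable. Approximate it within $1/4$ by a simple function outside a set of measure less than $\eps$. Beyond some index $N$, the coordinates of all values of this function are below $1/2$. Hence $k(x)\le N$ a.e.\ outside the exceptional set, which proves (V).
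\end{proof}

\subsection{Extraction}

A \emph{seed} $\omega$ is the sequence of all random draws of a walk. For the ball walk it consists of $y_0\in\ball$ and pairs $(c_i,u_i)\in\{1,\dots,40\}\times\ball$. Algorithm~\ref{alg} runs this walk near $F(x)$, with the same seed for every $x$. It sees $x$ only through the tests. Its \emph{Euclidean variant} runs the sign walk instead, again with $U_j=\{y:|y-F(x)|<s_j\}$.

\begin{algorithm}[ht]
\caption{Evaluation of a selector}\label{alg}
\begin{algorithmic}
\Require point $x$, number of steps $t$, thresholds $\{s_j\}_{j\in\Z}$, seed $\omega$
\State $y:=y_0$, $j:=0$
\For{$i=1,\dots,t$}
\If{$c_i\le8$ and $|y+\delta_ju_i-F(x)|<s_j$}
\State $y:=y+\delta_ju_i$
\ElsIf{$9\le c_i\le16$ and $|y-F(x)|<s_{j+1}$}
\State $j:=j+1$
\ElsIf{$c_i=17$}
\State $j:=j-1$
\EndIf
\EndFor
\State \Return $f_t(x):=y$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:fast}
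Let $\R^m$ carry any norm. Let $F:\X\rra\R^m$ be weakly measurable, with closed located values and $|0-F(x)|\le1$ a.e. One can construct thresholds and a seed for which the following hold.
\begin{enumerate}
\item[(a)] For a.e.\ $x$, all tests in Algorithm~\ref{alg} are decidable, and $f_t(x)$ is obtained with at most $t$ tests.
\item[(b)] The $f_t$ are simple functions and converge a.e.\ to a measurable selector $f$ of $F$.
\item[(c)] For all $\eps,\eta\in(0,\frac12]$ there is a set of measure at most $\eta$ outside which $|f_t-f|\le\eps$ for every
\[
t\ge C\Bigl(m^3\log\frac m\eps+m^2\log\frac1\eta\Bigr).
\]
\end{enumerate}
For the Euclidean norm and the Euclidean variant, the same holds with
\[
t\ge C\Bigl(m\log\frac m\eps+\log\frac1\eta\Bigr)
\]
in (c). In both cases, for these thresholds, a random seed has all the stated properties with probability at least $1/2$.
\end{thm}
\begin{proof}
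Let $\Omega$ be the probability space of seeds. Every point that can be tested has the form $Y(\omega)=y_0+\sum_{i\le n}\beta_iu_i$ with rational $\beta_i$. There are countably many such functions $Y$. For each of them, $(x,\omega)\mapsto|Y(\omega)-F(x)|$ is measurable: approximate $Y$ by simple functions and use that the distance is $1$-Lipschitz in $y$. For the same reason, $(x,y)\mapsto|y-F(x)|$ is measurable on each $\X\times\ball(0,n)$.

By Fact~\ref{fct:reg}, choose $s_j\in(r_j,r_{j-1})$ regular for all these functions, and for $|y-F(\cdot)|$ with $y\in\Q^m$. Then all tests are decidable on a full subset of $\X\times\Omega$. By induction, $(y_t,j_t)$ is a measurable function of $(x,\omega)$. By Fubini's theorem, for a.e.\ $x$ the sets $U_j=\{y:|y-F(x)|<s_j\}$ meet the requirements of Section~\ref{sec:tools} with $A=F(x)$. Put
\[
b_t(\omega):=\mu\{x:j_t(x,\omega)\le\gamma t\}.
\]
Lemma~\ref{lem:escape} and Fubini's theorem give $\E\,b_t\le e^{-\gamma t}$ for $t\ge t_0$.

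Take an integer $t_1$ exceeding $\max\{t_0,\frac2\gamma\log\frac{16}\gamma\}$ by at most $2$. By Fact~\ref{fct:full}, the function $\Phi=\sum_{t\ge t_1}e^{\gamma t/2}b_t$ is integrable, and
\[
\E\,\Phi\le\sum_{t\ge t_1}e^{-\gamma t/2}\le\frac4\gamma e^{-\gamma t_1/2}\le\frac14 .
\]
So $\Phi\le1$ on a set of probability at least $1/2$. For a.e.\ seed in this set, all tests are measurable in $x$ and decidable for a.e.\ $x$. Fact~\ref{fct:full} provides such a seed; fix any one. Then (a) holds, and $f_t$ is simple because it is determined by at most $t$ binary answers.

Since $\Phi\le1$, we have $b_t\le e^{-\gamma t/2}$ for $t\ge t_1$. Hence, for $T\ge t_1$, the set $E_T=\bigcup_{t\ge T}\{x:j_t\le\gamma t\}$ is measurable and
\begin{equation}\label{eqn:bad}
\mu(E_T)\le\frac4\gamma e^{-\gamma T/2}.
\end{equation}
In both walks, a step from level $j$ has length at most $r_{j-1}$. Outside $E_T$ and for $t\ge T$, \eqref{eqn:radii} and \eqref{eqn:adm} therefore give
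\[
\max\bigl\{|f_{t+1}(x)-f_t(x)|,\ |f_t(x)-F(x)|\bigr\}\le r_{j_t-1}\le3e^{-\gamma t/(16m)} .
\]
So $f_t(x)$ converges there to a point $f(x)\in F(x)$, with
\begin{equation}\label{eqn:err}
|f_t(x)-f(x)|\le\frac{96m}\gamma e^{-\gamma t/(16m)}\qquad(t\ge T).
\end{equation}
By \eqref{eqn:bad} and Fact~\ref{fct:full}, a.e.\ $x$ lies outside some $E_T$. By \eqref{eqn:bad} and \eqref{eqn:err}, $f$ is measurable. This proves (b). For (c) it suffices that
\[
T\ge\max\Bigl\{t_1,\ \frac{16m}\gamma\log\frac{96m}{\gamma\eps},\ \frac2\gamma\log\frac4{\gamma\eta}\Bigr\}.
\]
Substituting $\gamma=10^{-8}m^{-2}$ and $\gamma=1/40$ gives the two bounds.
\end{proof}

\begin{rem}
The bounds count distance tests. They do not include finding the thresholds and a certified seed, which involves integration over $\X$ and is done once for $F$. If $|a-F(x)|\le R$ a.e., translation and scaling give the same result with $\eps/R$ in place of $\eps$.
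\end{rem}

\begin{rem}
Lemmas~\ref{lem:gap} and~\ref{lem:escape} hold for any family satisfying \eqref{eqn:adm}. They thus allow either answer when the distance is between $r_j$ and $r_{j-1}$, provided the answers define fixed measurable sets $U_j$. For $j\ge0$, this is a relative tolerance of order $1/m$.
\end{rem}

\section{Applications}\label{sec:appl}

Filippov's iteration for Lipschitz differential inclusions \cite[Chapter~2]{AC} needs a selector close to the previous velocity at every stage. Its constructive use in \cite{OS} assumes that each SVF arising along the iteration is representable. Theorem~\ref{thm:exist} allows hypotheses on the data alone.

\begin{crl}
Let $F:[0,1]\times\R^m\rra\R^m$ be defined everywhere, with closed located values, and let $F(\cdot,\xi)$ be weakly measurable for every $\xi$. Suppose that, for some $L,M>0$ and all $\tau,v,\xi,\xi'$,
\[
|v-F(\tau,\xi)|\le|v-F(\tau,\xi')|+L|\xi-\xi'|,\qquad|0-F(\tau,\xi_0)|\le M .
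\]
Then one can construct a bounded measurable $v$ such that $\xi(\tau)=\xi_0+\int_0^\tau v$ satisfies $v(\tau)\in F(\tau,\xi(\tau))$ a.e.
\end{crl}
\begin{proof}
Put $v_0=0$. Given a bounded measurable $v_n$, let $\xi_n(\tau)=\xi_0+\int_0^\tau v_n$. Approximating $\xi_n$ uniformly by step functions shows that $F(\cdot,\xi_n(\cdot))$ is weakly measurable. By Theorem~\ref{thm:exist}(b), it has a selector $v_{n+1}$ with
\[
|v_{n+1}(\tau)-v_n(\tau)|\le|v_n(\tau)-F(\tau,\xi_n(\tau))|+4^{-n}\quad\text{a.e.}
\]
The right side is at most $M+1$ for $n=0$, and at most $L\int_0^\tau|v_n-v_{n-1}|+4^{-n}$ for $n\ge1$. By induction, $|v_{n+1}-v_n|\le a_ne^{2L\tau}$ a.e., where $a_0=M+1$ and $a_n=a_{n-1}/2+4^{-n}$. Since $a_n\le(M+2)2^{-n}$, the $v_n$ converge uniformly on a full set to a bounded measurable $v$, and $\xi_n\to\xi$ uniformly. Finally, a.e.,
\[
|v(\tau)-F(\tau,\xi(\tau))|\le|v(\tau)-v_{n+1}(\tau)|+L|\xi(\tau)-\xi_n(\tau)|\to0 .\qedhere
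\]
\end{proof}

Likewise, a regulation map or a map of optimal controls in $\R^m$ has a constructive selector if its values are closed and located and its distance functions are measurable. These conditions must be checked in each case. We do not claim that sets of exact maximizers are always located.

\section{Computational lower bounds}\label{sec:cost}

\begin{prp}\label{prp:lower}
\begin{enumerate}
\item[(a)] For any norm on $\R^m$, let $\X=\ball$ with normalized volume and $F(x)=\{x\}$. Suppose a procedure with a fixed seed sees $x$ only through $t$ yes/no tests, and its output is within $\eps$ of $F(x)$ on a set of measure at least $1/2$. Then $t\ge m\log_2(1/\eps)-1$.
\item[(b)] In the maximum norm, consider a deterministic procedure that asks for the exact value of $|y-A|$ at no more than $2^m-2$ rational points and returns a rational point. There is a finite set $A$ with $|0-A|=1/2$ for which the output is at distance $1/2$ from $A$.
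\end{enumerate}
\end{prp}
\begin{proof}
In (a) there are at most $2^t$ outputs, and each serves a set of volume at most $\eps^m$. Hence $2^t\eps^m\ge1/2$.

In (b), answer $1/2$ to every query. List the origin, the queried points and the output as $p_1,\dots,p_N$, with $N\le2^m$. Fix $k$ and consider the $2^m$ points of $p_k+\{-\frac12,\frac12\}^m$. Any two of them are at distance $1$. So the open ball of radius $1/2$ about $p_l$ contains at most one of them, and none if $l=k$. Thus one of them, $z_k$, is at distance at least $1/2$ from every $p_l$. The set $A=\{z_1,\dots,z_N\}$ has $|p_l-A|=1/2$ for all $l$. It is consistent with all the answers and has the required properties.
\end{proof}

For $\eps\le1/(4m)$, the bound in (a) is at least $\frac m4\log_2(m/\eps)$. So the Euclidean bound of Theorem~\ref{thm:fast} with $\eta=1/2$ is optimal up to an absolute factor. Part (b), applied to constant SVFs, shows that a polynomial procedure for general norms must be random or depend on $F$. A similar exponential cost of determinism occurs in nonsmooth optimization \cite{Korn}.

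\section{Conclusion}

For closed located values in a locally compact space, measurability of the distance functions suffices for constructive selection. In complete separable spaces, tightness supplies the missing information and cannot simply be omitted. In $\R^m$, given a bound on the distance of the values from a fixed point, polynomially many distance tests evaluate a selector outside a small set, for every norm. Our constant for general norms is large, and we have not tested the walks numerically. We do not know whether the exponent $3$ can be lowered.

\section*{Appendix}

The conclusion of the next proposition is the notion of measurability used in \cite[Definition~1]{OS}.

\begin{prp}
Let $f$ be a measurable function on $\R$ with values in $[0,1]$, and let $\eps>0$. There are a continuous $g$ and a countable union $J$ of open intervals, of total length at most $\eps$, such that outside $J$ the function $f$ is defined and $|f-g|\le\eps$.
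\end{prp}
\begin{proof}
Fix $k\in\Z$ and put $\theta=2^{-|k|}\eps/3$. The product of $f$ with the indicator of $[k-2,k+2]$ is Lebesgue integrable. By the definition of integrability in \cite[Chapter~6]{BB}, there are continuous compactly supported $\phi_n$ with two properties. The series $\sum_n\int|\phi_n|$ converges. Wherever $\sum_n\phi_n(x)$ converges absolutely, the product is defined and equals this sum.

Choose $n_1<n_2<\cdots$ so that $\psi_l=\sum_{n_l<n\le n_{l+1}}|\phi_n|$ has integral at most $4^{-l}\theta^2/2$. By uniform continuity, there is a finite union $J_{k,l}$ of disjoint rational open intervals on which $\psi_l>2^{-l-1}\theta$ and outside which $\psi_l\le2^{-l}\theta$. Its length is at most $2^{-l}\theta$. On $[k-1,k+1]$, outside $\bigcup_{l\ge1}J_{k,l}$, the function $f$ is therefore defined and within $\theta$ of $g_k=\sum_{n\le n_1}\phi_n$. Take
\[
J=\bigcup_{k,l}J_{k,l},\qquad g(x)=\sum_{k\in\Z}\max(0,1-|x-k|)\,g_k(x).\qedhere
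\]
\end{proof}

\end{document}
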